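# Strong Convergence on the Split Feasibility Problem with a Constant Viscosity Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the split feasibility problem for nonempty closed convex sets in real Hilbert spaces, without assuming that it has a solution. Adding two correction terms to the viscosity iteration gives an algorithm whose contraction carries a fixed weight and whose stepsize needs no operator norm. The algorithm converges strongly to the least-squares solution selected by the contraction whenever least-squares solutions exist, and it diverges in norm otherwise. No constraint qualification or Lagrange multiplier is required. The convergence is linear for polyhedral problems, consistent or not, and for problems given by finitely many smooth convex inequalities under Slater's condition. We also extend the W-mapping theorem of Gao, Liu, and Li to every problem that has a least-squares solution.

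## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets, and let $A\colon H_1\to H_2$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point $x$ with

$$x\in C,\qquad Ax\in Q. \tag{1}$$

We write $S$ for its solution set and call the problem consistent if $S\ne\varnothing$.

The classical method for (1) is Byrne's CQ-algorithm [2],

$$x_{n+1}=P_C\big[x_n-\tau A^*(I-P_Q)Ax_n\big]. \tag{2}$$

Wang [3] used a gradient step that treats both sets at once. In 2021, Gao, Liu, and Li [4] combined that step with a W-mapping $W_n$ and with Moudafi's viscosity method [5]:

$$\begin{aligned} y_n&=x_n-\tau_n\big[(I-P_C)x_n+A^*(I-P_Q)Ax_n\big],\\ x_{n+1}&=\alpha_n\psi(x_n)+(1-\alpha_n)W_ny_n. \end{aligned}\tag{3}$$

Here $\psi$ is a contraction, $\alpha_n\in[0,1]$, and

$$0<\varepsilon\le\tau_n\le\frac{2}{1+\|A\|^2}-\varepsilon,\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty. \tag{4}$$

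Their main theorem says that, if $S\neq\varnothing$, then $x_n$ converges strongly to the point $x^*=P_S\psi(x^*)$.

The form of (3) limits its speed. For a consistent problem we have $\|W_ny_n-x^*\|\le\|x_n-x^*\|$, so the triangle inequality gives

$$\alpha_n\|\psi(x^*)-x^*\|\le\|x_n-x^*\|+\|x_{n+1}-x^*\|. \tag{5}$$

Unless $\psi(x^*)=x^*$, the weights therefore have to vanish, and the errors are not summable. In particular, the convergence is not linear, even for two half-spaces. The same argument applies to every viscosity scheme built from quasi-nonexpansive steps. For other results with vanishing weights, see Xu [6] on convex minimization, Barros et al. [7] on rates under error bounds, and Shehu [8] on acceleration with a constant anchor.

Consistency is a second restriction, since noise in the data can destroy it. We therefore work with

$$f(x)=\operatorname{dist}(x,C)^2+\operatorname{dist}(Ax,Q)^2,\qquad f_*=\inf f,\qquad \Omega=\arg\min f. \tag{6}$$

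The points of $\Omega$ are the least-squares solutions of (1), and $\Omega=S$ when (1) is consistent. If $\Omega\ne\varnothing$, the target is $x^*=P_\Omega\psi(x^*)$.

Two known families of methods avoid vanishing weights. The first is Dykstra's algorithm, which converges strongly without a constraint qualification [9], handles two disjoint sets [10], and converges linearly on intersections of half-spaces [11]. A version for split constraints is studied in [12]. These results compute a projection, which corresponds to constant $\psi$.

The second family consists of the primal-dual methods of Chambolle and Pock [13], Condat [14], and Vũ [15]. Vũ's theorem covers every contraction $\psi$. However, it requires consistency and a Lagrange multiplier, that is,

$$\psi(x^*)-x^*\in N_C(P_Cx^*)+A^*N_Q(P_QAx^*), \tag{7}$$

where $N$ denotes the normal cone. Condition (7) can fail for two discs in the plane, so this theory does not recover the theorem of [4]. Results without multipliers or consistency are available for minimization problems. They concern averaged iterates under linear equality constraints [16], objective values and feasibility [17], and infeasibility detection in linear programming [18].

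We show that neither requirement is needed. Our algorithm is the Condat–Vũ iteration, written as a corrected form of (3) and supplied with a stepsize test. For every contraction $\psi$ and every fixed weight $\alpha\in(0,1)$, its iterates converge strongly to $x^*$ as soon as $\Omega\neq\varnothing$. This holds even though the dual variables may tend to infinity and $I-\psi$ need not be a gradient. We know of no earlier result of this kind. The algorithm thus reaches the limit of [4] on every problem covered there, and it converges linearly on the polyhedral and smooth Slater problems of Theorem 3.

Section 2 collects notation and lemmas. Section 3 states the algorithm, proves its convergence and rates, and then removes the consistency assumption from the theorem for (3) itself.

## 2. Preliminaries

Strong convergence is denoted by $\to$. The letter $c$ stands for positive constants that do not depend on $n$ and may change from line to line. We fix a contraction $\psi\colon H_1\to H_1$ with constant $\delta\in[0,1)$ and put $F=I-\psi$. We also put

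$$H=H_1\times H_2,\quad K=C\times Q,\quad Bx=(x,Ax),\quad R(x)=(I-P_K)Bx. \tag{8}$$

Then $\|B\|^2=1+\|A\|^2$ and $f(x)=\|R(x)\|^2$.

**Definition 1.** The *normal cone* of a closed convex set $X$ at $k\in X$ is
$$N_X(k)=\{w:\langle w,k'-k\rangle\le0\text{ for all }k'\in X\}.$$
The set $X$ is *polyhedral* if it is an intersection of finitely many closed half-spaces. A sequence *converges linearly* to $x^*$ if $\|x_n-x^*\|\le c\rho^n$ for some $\rho\in(0,1)$.

**Lemma 1** (see [19]). *Let $X$ be a nonempty closed convex subset of a Hilbert space.*

1. *$k=P_X\xi$ if and only if $k\in X$ and $\xi-k\in N_X(k)$.*
2. *$P_X$ and $I-P_X$ are firmly nonexpansive.*
3. *The function $\operatorname{dist}(\cdot,X)^2$ is convex and has gradient $2(I-P_X)$.*

**Definition 2.** Let $D$ be the closure of the convex set $B(H_1)-K$. The *gap vector* of (1) is $v=P_D0$.

**Lemma 2.** *We have $B^*v=0$, $f_*=\|v\|^2$, and*

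$$\langle v,\xi-v\rangle\ge0,\qquad \|\xi-v\|^2\le\|\xi\|^2-\|v\|^2\qquad(\xi\in D). \tag{9}$$

*Moreover, $\Omega=\{x:R(x)=v\}=\{x:Bx-v\in K\}$. If a bounded sequence satisfies $f(x_n)\to f_*$, then $\Omega\ne\varnothing$, and the unique point $x^*=P_\Omega\psi(x^*)$ satisfies*

$$\limsup_{n\to\infty}\langle\psi(x^*)-x^*,x_n-x^*\rangle\le0. \tag{10}$$

*Proof.* The value of $f_*$ follows from the definitions, and (9) follows from Lemma 1(1). Since $v\pm Bx\in D$ for every $x$, (9) gives $B^*v=0$. The descriptions of $\Omega$ hold because $v$ is the only element of least norm in $D$.

The function $f$ is weakly lower semicontinuous, so every weak cluster point of $\{x_n\}$ lies in the closed convex set $\Omega$. The contraction $P_\Omega\psi$ has a unique fixed point $x^*$, and $\psi(x^*)-x^*\in N_\Omega(x^*)$. This proves (10). □

**Lemma 3.** *If $x,x',h'\in H_1$ and $h=x-x'$, then*

$$\|h'-h\|^2+2\langle Fx-Fx',h'\rangle\ge(1-\delta)\big(\|h\|^2+\|h'\|^2\big). \tag{11}$$

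*Proof.* The left side equals $\|h\|^2+\|h'\|^2-2\langle\psi(x)-\psi(x'),h'\rangle$, and the last inner product is at most $\delta\|h\|\|h'\|$. □

The next lemma is standard. We include a proof that is valid in Hilbert space.

**Lemma 4.** *Let $X=\{k:g_j(k)\le0,\ 1\le j\le m\}$, where the $g_j$ are convex and Fréchet differentiable. Suppose that some $\bar k\in X$ satisfies $g_j(\bar k)<0$ for every nonaffine $g_j$. Then, for $k\in X$, the cone $N_X(k)$ is generated by the vectors $\nabla g_j(k)$ with $g_j(k)=0$.*

*Proof.* These vectors lie in $N_X(k)$ by convexity. Let $w\in N_X(k)$, and let $d$ have a nonpositive inner product with each of them. For $\eta>0$, put $d'=d+\eta(\bar k-k)$. Then $\langle\nabla g_j(k),d'\rangle\le\eta g_j(\bar k)$ whenever $g_j(k)=0$. Hence $k+td'\in X$ for small $t>0$, and $\langle w,d'\rangle\le0$.

Letting $\eta\to0$ gives $\langle w,d\rangle\le0$. A finitely generated cone is closed, so the bipolar theorem completes the proof. □

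**Lemma 5** (Hoffman [20]). *Let $T$ be a linear map from $\mathbb R^m$ into a Hilbert space, and suppose that $P=\{\lambda\in\mathbb R^m_+:T\lambda=b\}$ is nonempty. Then there is $c>0$ with $\operatorname{dist}(\lambda,P)\le c\|T\lambda-b\|$ for all $\lambda\in\mathbb R^m_+$.*

**Lemma 6** (Xu [21]). *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-\lambda_n)s_n+\lambda_n\beta_n+\gamma_n$. Suppose that $\lambda_n\in[0,1]$, $\sum\lambda_n=\infty$, $\limsup\beta_n\le0$, $\gamma_n\ge0$, and $\sum\gamma_n<\infty$. Then $s_n\to0$.*

## 3. Main Results

Problem (1) is not assumed to be consistent unless we say so.

**Algorithm 1.** Choose $\alpha\in(0,1)$, $\tau_0>0$, $x_0,p_0\in H_1$, and $q_0\in H_2$. Put $x_{-1}=x_0$. For $n\ge0$, compute

$$\begin{aligned}
p_{n+1}&=(I-P_C)(x_n+p_n),\\
q_{n+1}&=(I-P_Q)(Ax_n+q_n),\\
y_n&=x_n-\tau_n\big[p_{n+1}-\tfrac12p_n+A^*\big(q_{n+1}-\tfrac12q_n\big)\big],\\
x_{n+1}&=\alpha\psi(x_n)+(1-\alpha)y_n.
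\end{aligned}\tag{12}$$

Set $\tau_{n+1}=\tau_n$ if

$$\tau_n\big(\|a\|^2+\|Aa\|^2\big)\le2\|a\|^2 \tag{13}$$

holds for both $a=x_{n+1}-x_n$ and $a=x_{n+1}-2x_n+x_{n-1}$. Otherwise set $\tau_{n+1}=\tau_n/2$.

When $p_n=0$ and $q_n=0$, the point $y_n$ is the one in (3). Each iteration evaluates $P_C$, $P_Q$, $A$, $A^*$, and $\psi$ once, because the test reuses the vectors $Ax_j$. If $\tau_0\le2/(1+\|A\|^2)$, the test always succeeds and can be omitted. Related backtracking rules for primal-dual methods appear in [22].

**Theorem 1.** *Let $\{x_n\}$ be generated by Algorithm 1.*

1. *In all cases, $f(x_n)\to f_*$ and $R(x_n)\to v$.*
2. *If $\Omega\ne\varnothing$, then $x_n$ converges strongly to $x^*=P_\Omega\psi(x^*)$, and $f(x_n)-f_*=o(1/n)$. In particular, if (1) is consistent, the limit is the solution $x^*=P_S\psi(x^*)$.*
3. *If $\Omega=\varnothing$, then $\|x_n\|\to\infty$.*

*Proof.* The test succeeds whenever $\tau_n\le2/\|B\|^2$, so the stepsize is halved only finitely often. We discard finitely many iterations and renumber, so that $\tau_n=\tau$ and every test succeeds. Put

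$$s=\tfrac12(1-\alpha)\tau,\qquad \mu=\alpha(1-\delta),\qquad w_n=(p_n,q_n),\qquad k_{n+1}=P_K(Bx_n+w_n),$$

$$a_n=x_{n+1}-x_n,\qquad u_n=w_{n+1}-w_n,\qquad b_n=sB^*u_n,\qquad d_n=\big(\|a_n\|^2+\|b_n\|^2\big)^{1/2}.$$

Then (12) becomes

$$w_{n+1}\in N_K(k_{n+1}),\qquad u_n=Bx_n-k_{n+1},\qquad a_n+b_n=-\alpha Fx_n-sB^*w_{n+1}. \tag{14}$$

In particular, $u_n\in D$ and $f(x_n)\le\|u_n\|^2$.

On $H_1\times H$ we use the quadratic form familiar from primal-dual methods [14, 15, 23],

$$V(x,w)=\|x\|^2+2s\langle Bx,w\rangle+s\|w\|^2, \tag{15}$$

and we denote its symmetric bilinear form by $[\cdot,\cdot]$. This form is bounded, but here it may be indefinite. However, a vector $a$ satisfying (13) has $s\|Ba\|^2\le(1-\alpha)\|a\|^2$. For such $a$ and every $w\in H$, it follows that

$$\max\big\{\alpha\|a\|^2+s\|w+Ba\|^2,\ \alpha s\|w\|^2\big\}\le V(a,w)\le2\|a\|^2+2s\|w\|^2. \tag{16}$$

Thus (16) is available for $a=a_n$ and $a=a_{n+1}-a_n$. We shall also use the identity

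$$V(z')-V(z)=2[z'-z,z']-V(z'-z). \tag{17}$$

Finally, write $\Delta_n=(a_n,u_n)$. By (14), every $(x,w)$ satisfies

$$[\Delta_n,(x,w)]=-\alpha\langle Fx_n,x\rangle-s\langle w_{n+1},Bx\rangle+s\langle Bx_{n+1}-k_{n+1},w\rangle. \tag{18}$$

The argument now proceeds in four steps.

*Step 1. A decreasing measure of the increments.* Define

$$E_n=V(\Delta_n)-s\|v\|^2+\tfrac\mu2\|b_n\|^2.$$

Since $B^*v=0$, we can also write

$$E_n=V(a_n,u_n-v)+2s\langle v,u_n-v\rangle+\tfrac\mu2\|b_n\|^2.$$

Hence (9) and (16) give

$$E_n\ge\alpha\|a_n\|^2,\qquad E_n\ge\alpha s\big(\|u_n\|^2-\|v\|^2\big)\ge\alpha s\max\big\{\|u_n-v\|^2,\ f(x_n)-f_*\big\}, \tag{19}$$

$$E_n\le2d_n^2+2s\langle u_n,u_n-v\rangle. \tag{20}$$

Apply (18) at the indices $n+1$ and $n$, both with $(x,w)=\Delta_{n+1}$, and subtract. The terms containing $B$ cancel, leaving

$$[\Delta_{n+1}-\Delta_n,\Delta_{n+1}]=-\alpha\langle Fx_{n+1}-Fx_n,a_{n+1}\rangle-s\langle k_{n+2}-k_{n+1},w_{n+2}-w_{n+1}\rangle.$$

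The last inner product is nonnegative by the first relation in (14). Therefore (17), (16), and Lemma 3 yield

$$V(\Delta_{n+1})\le V(\Delta_n)-\mu\big(\|a_n\|^2+\|a_{n+1}\|^2\big).$$

Taking differences in the last equation of (14), we find

$$2b_{n+1}=b_n+(1-\alpha)a_n+\alpha\big(\psi(x_{n+1})-\psi(x_n)\big)-a_{n+1}.$$

Thus $2\|b_{n+1}\|\le\|b_n\|+\|a_n\|+\|a_{n+1}\|$, which implies

$$\|b_{n+1}\|^2\le\tfrac12\|b_n\|^2+\|a_n\|^2+\|a_{n+1}\|^2.$$

Combining this with the estimate for $V(\Delta_{n+1})$, we obtain

$$E_{n+1}\le E_n-\tfrac\mu4d_n^2. \tag{21}$$

Consequently $E_n$ converges and $\sum d_n^2<\infty$. The Cauchy–Schwarz inequality, applied to tails of this series, shows that

$$\sum_{j\le n}d_j=o(\sqrt n),\qquad\text{and hence}\qquad \max_{j\le n}\|x_j\|=o(\sqrt n). \tag{22}$$

*Step 2. Proof of assertions 1 and 3.* Fix $\bar x\in H_1$ and $\bar k\in K$, and let $\bar u=B\bar x-\bar k$. For $n\ge1$, put

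$$G_n=s\langle w_n,k_n-\bar k\rangle\ge0.$$

We have $\langle w_n,k_{n+1}-k_n\rangle\le0$ and $k_{n+1}-\bar k=B(x_n-\bar x)-(u_n-\bar u)$. Therefore

$$G_{n+1}-G_n\le s\langle u_n,k_{n+1}-\bar k\rangle=\langle b_n,x_n-\bar x\rangle-s\langle u_n,u_n-\bar u\rangle. \tag{23}$$

Now $2\langle u_n,u_n-\bar u\rangle\ge\|u_n\|^2-\|\bar u\|^2$. Summing (23) and using (22), we get

$$\frac s2\sum_{j=1}^n\big(\|u_j\|^2-\|\bar u\|^2\big)\le G_1+\Big(\sum_{j\le n}d_j\Big)\max_{j\le n}\|x_j-\bar x\|=o(n).$$

The sequence $\|u_n\|$ converges, because $E_n-s(\|u_n\|^2-\|v\|^2)=O(d_n^2)$. Hence $\lim\|u_n\|\le\|\bar u\|$. Taking the infimum over $\bar x$ and $\bar k$ gives $\|u_n\|\to\|v\|$.

It follows that $f(x_n)\to f_*$. By (9), also $u_n\to v$ and $R(x_n)\to v$. If $\{x_n\}$ has a bounded subsequence, Lemma 2 gives $\Omega\neq\varnothing$. This proves assertions 1 and 3.

*Step 3. A combined energy.* Assume from now on that $\Omega\ne\varnothing$. Put $h_n=x_n-x^*$ and $k^*=P_KBx^*=Bx^*-v$, so that $v\in N_K(k^*)$. Take $\bar x=x^*$ and $\bar k=k^*$ in Step 2. Then (20) and (23) give

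$$G_{n+1}\le G_n-\tfrac12E_n+d_n^2+d_n\|h_n\|. \tag{24}$$

Fix any $w^*\in N_K(k^*)$. The present theorem needs only $w^*=0$, but other choices are used below. Define

$$\zeta_n=(h_n,\ w_n-nv-w^*),\qquad Z_n=V(\zeta_n),$$

$$e_n=u_n-v+Ba_n=Bh_{n+1}-(k_{n+1}-k^*).$$

Then $\zeta_{n+1}-\zeta_n=\Delta_n-(0,v)$. By (18) and $B^*v=0$,

$$\begin{aligned}
[\zeta_{n+1}-\zeta_n,\zeta_{n+1}]&=-\langle\alpha Fx_n+sB^*w^*,h_{n+1}\rangle-s\langle k_{n+1}-k^*,\ w_{n+1}-(n+1)v-w^*\rangle\\
&\le-\langle\alpha Fx_n+sB^*w^*,h_{n+1}\rangle-G_{n+1}.
\end{aligned}$$

The inequality holds because $(n+1)v+w^*\in N_K(k^*)$. Using (17), (16), and Lemma 3 with $h=h_n$ and $h'=h_{n+1}$, we obtain

$$Z_{n+1}\le Z_n-\mu\|h_n\|^2-s\|e_n\|^2-2G_{n+1}+\varphi_n, \tag{25}$$

where

$$\varphi_n=-2\langle\alpha Fx^*+sB^*w^*,h_{n+1}\rangle-\mu\|h_{n+1}\|^2.$$

We combine the three quantities with weights $n^2$, $n$, and $1$, as in the classical smoothing estimate for gradient flows [24]:

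$$L_n=n^2E_n+8nG_n+MZ_n,\qquad M=128/\mu^2.$$

By (21), (24), and (25),

$$\begin{aligned}
L_{n+1}-L_n\le{}&(1-2n)E_n+(8-2M)G_{n+1}+M\varphi_n\\
&-\frac\mu4n^2d_n^2+8nd_n^2+8nd_n\|h_n\|-\frac{128}\mu\|h_n\|^2.
\end{aligned}$$

Here $8nd_n\|h_n\|\le\frac\mu8n^2d_n^2+\frac{128}{\mu}\|h_n\|^2$, and $8n\le\frac\mu8n^2$ for $n\ge64/\mu$. Therefore

$$L_{n+1}\le L_n-nE_n+M\varphi_n\qquad(n\ge64/\mu). \tag{26}$$

We need two further estimates. First, (15) implies $V(x,w)\ge\frac s2\|w\|^2-2s\|Bx\|^2$. Since $G_n\ge0$, this gives

$$n^2E_n+\|\zeta_n\|^2\le c\big(\max\{L_n,0\}+\|h_n\|^2\big). \tag{27}$$

Second, (16) and (19) give $V(\zeta_{n+1}-\zeta_n)\ge0$ and $\|\zeta_{n+1}-\zeta_n\|^2\le cE_n$. Hence

$$Z_n-Z_{n+1}\le-2[\zeta_n,\zeta_{n+1}-\zeta_n]\le c\|\zeta_n\|\sqrt{E_n}.$$

Together with (25), this shows that

$$\mu\|h_n\|^2\le c\|\zeta_n\|\sqrt{E_n}+\varphi_n. \tag{28}$$

*Step 4. Proof of assertion 2.* Take $w^*=0$, so that

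$$\varphi_n=2\alpha\langle\psi(x^*)-x^*,h_{n+1}\rangle-\mu\|h_{n+1}\|^2.$$

Along any subsequence on which $\varphi_n\ge0$, the vectors $h_{n+1}$ are bounded. Step 2 and (10) therefore give $\limsup\varphi_n\le0$.

Summing (26), we obtain $\max\{L_n,0\}=o(n)$. By (22) and (27),

$$E_n=o(1/n),\qquad \|\zeta_n\|=o(\sqrt n).$$

Now (28) gives $h_n\to0$, and (19) gives $f(x_n)-f_*=o(1/n)$. □

**Remark 1.** Let $H_1=H_2=\mathbb R^2$ and $A=I$, let $C$ and $Q$ be the closed unit discs centered at $(\pm1,0)$, and let $\psi$ be any contraction with $\psi(0)=(0,1)$. Then $x^*=0$, both normal cones are horizontal, and (7) fails. By (14), a cluster point of $\{w_n\}$ would provide a multiplier, so $\|w_n\|\to\infty$. The map defined by (12) has no fixed point, yet $x_n\to x^*$.

**Remark 2.** The proof uses only that $B$ is bounded and linear and that $K$ is nonempty, closed, and convex. It does not use their product structure.

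The same estimates give rates. The algorithm does not need to know which of the following assumptions holds.

**Theorem 2.** *Let $\Omega\ne\varnothing$, and let $\{x_n\}$ be generated by Algorithm 1.*

1. *Suppose that $\operatorname{dist}(x,\Omega)\le c(f(x)-f_*)^{\gamma/2}$ for $x$ near $x^*$, where $0<\gamma<1$. Put $\theta=\gamma/(2-\gamma)$. Then*
$$\|x_n-x^*\|^2=O(n^{-\theta}),\qquad f(x_n)-f_*=O(n^{-1-\theta}).$$
2. *Suppose that (7) holds. Then*
$$\|x_n-x^*\|^2=o(n^{-1}),\qquad f(x_n)-f_*=o(n^{-2}).$$

*Proof.* For the first assertion, take $w^*=0$. Since $\psi(x^*)-x^*\in N_\Omega(x^*)$, estimates (19) and (21) show that, for large $n$,

$$\varphi_n\le2\alpha\|Fx^*\|\operatorname{dist}(x_{n+1},\Omega)\le cE_n^{\gamma/2}.$$

By (26),

$$L_{n+1}-L_n\le\sup_{t\ge0}\big(ct^{\gamma/2}-nt\big)=O(n^{-\theta}).$$

Thus $L_n\le cn^{1-\theta}$. Then (27) gives $E_n=O(n^{-1-\theta})$ and $\|\zeta_n\|^2=O(n^{1-\theta})$. Since $(1+\theta)\gamma/2=\theta$, the claim follows from (28) and (19).

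Under (7), we can choose $w^*\in N_K(k^*)$ with $\alpha Fx^*+sB^*w^*=0$, and then $\varphi_n\le0$. The sequence $L_n$ is bounded below, because $Z_n\ge-s\|Bh_n\|^2$. Hence (26) and (27) show that $\sum nE_n<\infty$ and that $\{\zeta_n\}$ is bounded. As $E_n$ is nonincreasing, summing over $n/2\le j\le n$ gives $n^2E_n\to0$. Apply (28) and (19) again. □

We turn to linear convergence. For consistent polyhedral problems, results of this type are known for primal-dual methods; see, for example, [25]. The first part of our proof follows the usual error-bound approach.

**Theorem 3.** *In each of the following cases, $\Omega\neq\varnothing$ and the sequence generated by Algorithm 1 converges linearly to $x^*$.*

1. *Each of $C$ and $Q$ is defined by finitely many inequalities $g\le0$, where $g$ is convex with a locally Lipschitz gradient. Moreover, there is $\bar x\in S$ such that $\bar x$ and $A\bar x$ satisfy their respective nonaffine inequalities strictly.*
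2. *The sets $C$ and $Q$ are polyhedral, whether or not (1) is consistent.*

*Proof.* *Case 1.* Here $v=0$. Write $K=\{k:g_j(k)\le0,\ 1\le j\le m\}$ and $\bar k=B\bar x$. Lemma 4 applies both to $K$ and to $S=\{x:g_j(Bx)\le0\text{ for all }j\}$. It gives $N_S(x^*)=B^*N_K(k^*)$. Hence

$$\Lambda=\{w^*\in N_K(k^*):\alpha Fx^*+sB^*w^*=0\}\ne\varnothing.$$

Put $\sigma_n=(\|h_n\|^2+\|h_{n+1}\|^2+\|e_n\|^2)^{1/2}$ and $\nu=\min\{\mu,s\}$. For every $w^*\in\Lambda$, (25) gives $Z_{n+1}\le Z_n-\nu\sigma_n^2$. Since $Z_n\ge-s\|Bh_n\|^2$ and $h_n\to0$, this nonincreasing sequence is nonnegative. Let $\rho_n$ be the infimum of $Z_n$ over $w^*\in\Lambda$. Then

$$0\le\rho_{n+1}\le\rho_n-\nu\sigma_n^2. \tag{29}$$

The sequence $\{w_n\}$ is bounded, by the proof of Theorem 2(2). The two formulas for $e_n$ and the last equation in (14) imply

$$\|k_{n+1}-k^*\|+\|\alpha Fx^*+sB^*w_{n+1}\|\le c\sigma_n. \tag{30}$$

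Let $J=\{j:g_j(k^*)=0\}$. We have $k_{n+1}=Bx_n-u_n\to k^*$. For large $n$, Lemma 4 therefore gives

$$w_{n+1}=\sum_{j\in J}\lambda_{n,j}\nabla g_j(k_{n+1}),\qquad \lambda_{n,j}\ge0,\qquad \lambda_{n,j}g_j(k_{n+1})=0.$$

By convexity,

$$\sum_{j\in J}\lambda_{n,j}\big(-g_j(\bar k)\big)\le\langle w_{n+1},k_{n+1}-\bar k\rangle\le c.$$

Thus the coefficients of the nonaffine constraints are bounded. The affine constraints have constant gradients. Consequently, by (30), the vector $\hat w_n=\sum_{j\in J}\lambda_{n,j}\nabla g_j(k^*)$ satisfies

$$\|w_{n+1}-\hat w_n\|\le c\sigma_n,\qquad \|\alpha Fx^*+sB^*\hat w_n\|\le c\sigma_n.$$

Apply Lemma 5 with $T\lambda=s\sum_{j\in J}\lambda_jB^*\nabla g_j(k^*)$ and $b=-\alpha Fx^*$. It gives $\operatorname{dist}(w_{n+1},\Lambda)\le c\sigma_n$, and so $\rho_{n+1}\le c\sigma_n^2$. By (29), $(1+\nu/c)\rho_{n+1}\le\rho_n$ for large $n$. Since (29) also gives $\nu\|h_n\|^2\le\rho_n$, the convergence is linear.

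*Case 2.* Write $K=\{k:Tk\le\beta\}$, where $T\colon H\to\mathbb R^m$ is bounded and linear. A vector $\xi$ lies in $B(H_1)-K$ exactly when

$$T\xi+\beta\in TB(H_1)+\mathbb R^m_+.$$

The set on the right is a finitely generated cone. Hence $B(H_1)-K$ is closed and contains $v$, so $\Omega\ne\varnothing$.

By Lemma 4, $K$ has only finitely many different normal cones. Each one that does not contain $v$ is at a positive distance from $v$. Since $u_n\to v$, we have $w_n/n\to v$, while $w_n/n\in N_K(k_n)$. Thus $v\in N_K(k_n)$ for all large $n$. For these $n$, the point $k_n$ lies in the face

$$K_0=\{k\in K:\langle v,k-k^*\rangle=0\}.$$

Put $K'=K_0+v$ and $w_n'=w_n-nv$. The set $K'$ is polyhedral, and $\{x:Bx\in K'\}=\Omega$ by Lemma 2. For large $n$,

$$w'_{n+1}\in N_{K'}(k_{n+1}+v),\qquad w'_{n+1}-w'_n=Bx_n-(k_{n+1}+v),\qquad B^*w_n'=B^*w_n.$$

A tail of $(x_n,w_n')$ therefore satisfies (14) for the consistent problem $Bx\in K'$, with the same successful tests. By Remark 2, the argument of Case 1 applies, with all constraints affine. □

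We now return to scheme (3), for $n\ge1$. In [4], the W-mapping is $W_n=U_{n,1}$, where

$$U_{n,n+1}=I,\qquad U_{n,i}=(1-\eta_i)I+\eta_iP_CU_{n,i+1},\qquad \eta_i=\frac1{n-i+1}.$$

The projection $P_C$ is constant on each segment $[y,P_Cy]$. Downward induction shows that every $U_{n,i}y$ lies on this segment, and hence

$$W_n=I-\tfrac1n(I-P_C). \tag{31}$$

For an inconsistent problem, $W_n$ can move the points of $\Omega$ by the nonsummable amount $c/n$. The next theorem shows that this does not affect the limit. It contains Theorem 1 of [4].

**Theorem 4.** *Let $\{x_n\}$ be generated by (3) under (4). If $\Omega\neq\varnothing$, then $x_n$ converges strongly to $x^*=P_\Omega\psi(x^*)$. If $\Omega=\varnothing$, then $\{x_n\}$ is unbounded.*

*Proof.* Suppose that $\Omega\ne\varnothing$. Put $h_n=x_n-x^*$ and $r_n=\|R(x_n)-v\|$, so that $r_n\le\|B\|\|h_n\|$. We have $y_n=x_n-\tau_nB^*(R(x_n)-v)$. Lemma 1(2) and (4) give

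$$\|y_n-x^*\|^2\le\|h_n\|^2-\varepsilon^2r_n^2,\qquad \|y_n-x_n\|\le2r_n,\qquad \|R(y_n)-v\|\le3r_n.$$

Write $R=(R_1,R_2)$ and $v=(v_1,v_2)$. The map $R_1=I-P_C$ is monotone, $v_1=-A^*v_2$, and $v_2\in N_Q(P_QAx^*)$. Therefore

$$\langle R_1(y_n),y_n-x^*\rangle\ge-\langle v_2,Ay_n-Ax^*\rangle\ge-\langle v_2,R_2(y_n)-v_2\rangle\ge-3\|v\|r_n.$$

By (31), for large $n$,

$$\begin{aligned}
\|W_ny_n-x^*\|^2&\le\|h_n\|^2-\varepsilon^2r_n^2+\frac{6\|v\|r_n}{n}+\frac{(\|v\|+3r_n)^2}{n^2}\\
&\le\|h_n\|^2-\frac{\varepsilon^2}2r_n^2+\frac c{n^2}.
\end{aligned}\tag{32}$$

Write $h_{n+1}=m_n-\alpha_nFx^*$, where

$$m_n=\alpha_n\big(\psi(x_n)-\psi(x^*)\big)+(1-\alpha_n)(W_ny_n-x^*).$$

The preceding bounds give $\|m_n-h_n\|\le2\alpha_n\|h_n\|+5r_n+\|v\|/n$. Put $\kappa=(1-\delta^2)/2$. Convexity of the squared norm and (32) show that, for large $n$,

$$\|h_{n+1}\|^2\le(1-\kappa\alpha_n)\|h_n\|^2+\alpha_n\beta_n+\frac c{n^2},$$

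where

$$\beta_n=-2\langle Fx^*,m_n\rangle+\alpha_n\|Fx^*\|^2-\kappa\|h_n\|^2-\frac{\varepsilon^2r_n^2}{4(\alpha_n+1/n)}.$$

Consider a subsequence on which $\beta_n\ge0$. Since $\|m_n\|\le c(1+\|h_n\|)$, the vectors $h_n$ are bounded along it. It follows that $r_n\to0$ and $m_n-h_n\to0$ along this subsequence. Now (10) gives $\limsup\beta_n\le0$, and Lemma 6 yields $h_n\to0$.

Conversely, suppose that $\{x_n\}$ is bounded. Then $x_{n+1}-y_n\to0$. The gradient $\nabla f=2B^*R$ is $2\|B\|^2$-Lipschitz, so the descent inequality gives

$$f(x_{n+1})\le f(x_n)-\varepsilon^2\|B^*R(x_n)\|^2+o(1).$$

Since $f\ge0$, we have $\nabla f(x_n)\to0$ along a subsequence. By convexity and boundedness, $f(x_n)\to f_*$ along that subsequence. Lemma 2 then gives $\Omega\ne\varnothing$. □

**Remark 3.** For constant $\psi$, the accelerated method of [8] gives $f(x_n)-f_*=o(n^{-2})$ whenever $\Omega\neq\varnothing$. For Algorithm 1 itself, we have proved this order only under (7). If a bound $\ell\ge2\|B\|^2$ is known, it can be recovered for every contraction at about twice the cost.

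Run $n$ accelerated gradient steps on $f$, with stepsize $1/\ell$, from $z_0=x_n$. The estimate in [26, Lemma 4.1 and the proof of Theorem 4.4] reads

$$\frac{2t_j^2}{\ell}\big(f(z_j)-f_*\big)+\|t_jz_j-(t_j-1)z_{j-1}-x^*\|^2\le\|z_0-x^*\|^2,\qquad t_j\ge\frac{j+1}2.$$

Induction on $j$ gives $\|z_n-x^*\|\le\|x_n-x^*\|$, so all the distance bounds above are preserved. In addition, $f(z_n)-f_*\le2\ell\|x_n-x^*\|^2/n^2=o(n^{-2})$.

We finish with the case of a constant anchor.

**Algorithm 2.** Fix $u\in H_1$, and run Algorithm 1 with the last line of (12) replaced by

$$x_{n+1}=\alpha u+(1-\alpha)y_n.$$

**Corollary 1.** *Let $\{x_n\}$ be generated by Algorithm 2. If $\Omega\ne\varnothing$, then $x_n$ converges strongly to $P_\Omega u$, and the convergence is linear in both cases of Theorem 3. For $u=0$, the limit is the least-squares solution of minimum norm. If $\Omega=\varnothing$, then $\|x_n\|\to\infty$.*
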